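\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\DeclareMathOperator{\Tr}{Tr}

\title{\LARGE \bf
A Short Proof of the Optimal Sensor Design Theorem for Continuous-Time Vector Gauss--Markov Processes
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We revisit the design of a linear sensor for a continuous-time vector Gauss--Markov source. The goal is to meet a mean-square error constraint with the least mutual information between the source and its Kalman--Bucy estimate. Tanaka, Skoglund and Ugrinovskii showed that a semidefinite program solves this problem. We give a short proof of their full theorem under the same hypothesis. One change of measure yields the mutual information, and two inequalities identify the design problem with the semidefinite program. The proof needs neither Duncan's formula, nor the sufficiency of the filter, nor the steady-state theory of the Riccati equation.
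\end{abstract}

\section{Introduction}

This paper concerns a Gauss--Markov source that is measured by a linear sensor in white noise and tracked by the Kalman--Bucy filter. The sensor gain is to be chosen so that the mean-square error stays below a prescribed level while the estimate carries as little information about the source as possible. Tanaka, Skoglund and Ugrinovskii \cite[Theorem~2]{tsu} proved that, for every controllable source, the least information rate is the value of a semidefinite program (SDP). They also showed that this value is attained and that optimal gains can be recovered from a minimizer. Our purpose is to prove this theorem more simply.

The proof in \cite{tsu} has a probabilistic part and a matrix part. The first derives Duncan's formula \cite{duncan} for the information between the input and the output of the sensor, and then transfers it, in two further steps, to the source and the estimate. The second reduces the problem to steady state by the existence, uniqueness and convergence theorems for Riccati equations \cite{zdg,bg}, and then treats detectability and the nonsingularity of the minimizer separately.

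Tanaka et al.\ \cite[Theorem~1]{tzus} later shortened one of the two transfer steps by a data-processing argument and allowed time-varying gains. That proof still rests on Duncan's formula and on the assertion that the filter is a sufficient statistic. Together with the matrix part of \cite{tsu}, it is the simplest earlier route to the theorem that we know. Cuvelier et al.\ \cite[Lemma~1]{cot} obtained a semidefinite representation for time-varying gains. They quote the information formula and assume a stable source with nondegenerate noise.

Our proof rests on two observations. First, the source is a function of its driving noise, and the estimate is a function of the innovation. One change of measure makes these two noises independent without altering the law of either, and its density depends only on the source and the estimate. This gives the required mutual information directly. Second, one never needs to know that the error covariance converges to a \emph{prescribed} steady state. It increases in time and stays below every nonnegative steady state, and these two facts give the two inequalities between the design problem and the SDP.

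Several ingredients are borrowed. The density is the one in Duncan's calculation \cite{duncan}; see also \cite[Appendix~A]{tsu} and Venkat and Weissman \cite{vw}. Lemma~\ref{lemcomp} is a classical comparison principle (see Reid \cite{reid}), and taking a monotone limit of Riccati solutions goes back to Kalman \cite{kalman}. Lemma~\ref{lemlyap} is the standard Lyapunov argument for the closed-loop equation used in \cite[Lemma~1]{tsu}. The trace identity \eqref{eqtrace}, the Schur complement step and the inclusion $\ker P\subseteq\ker B^\top$ come from \cite{tsu}. We prove what we use of these. The only results taken from outside are the Kalman--Bucy theorem and basic stochastic calculus, including Girsanov's theorem.

Section~\ref{secprob} sets up the problem and computes the mutual information. Section~\ref{secmain} proves the theorem. Section~\ref{seccomp} compares the proof with the earlier ones, and Section~\ref{seccon} concludes.

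Notation: We write $X_0^T$ for the path of a continuous process $X$ on $[0,T]$, and $\mu_X$ for the law of this path. The mutual information of two paths is
\[
I(X_0^T;Z_0^T)=\int\log\frac{d\mu_{XZ}}{d(\mu_X\otimes\mu_Z)}\,d\mu_{XZ}
\]
when the density exists, and $+\infty$ otherwise. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $x^*$ is the conjugate transpose of $x$, and $\succeq$ is the semidefinite order on symmetric matrices.

\section{Problem Formulation}
\label{secprob}

Let $W$ and $V$ be independent $n$-dimensional standard Wiener processes on a complete probability space $(\Omega,\mathcal F,\mathcal P)$, and let $\mathcal F_t$ be their augmented filtration. For $A,B,C\in\mathbb R^{n\times n}$, the source $X$ and the sensor output $Y$ are given by
\begin{align}
dX_t&=AX_t\,dt+B\,dW_t, & X_0&=0, \label{eqsource}\\
dY_t&=CX_t\,dt+dV_t, & Y_0&=0. \label{eqsensor}
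\end{align}
The pair $(A,B)$ is fixed and controllable. The gain $C$ is the design variable.

\subsection{Minimum mean-square error estimate}

Let $\mathcal F^Y_t$ be the filtration of $Y$. Define the estimate, the error and the innovation by
\begin{gather*}
\hat X_t=\mathbb E(X_t|\mathcal F^Y_t),\qquad \tilde X_t=X_t-\hat X_t,\\
\nu_t=Y_t-\int_0^tC\hat X_s\,ds=V_t+\int_0^tC\tilde X_s\,ds.
\end{gather*}
The innovation is a continuous $\mathcal F^Y_t$-martingale with quadratic variation $tI$, so it is a standard Wiener process for that filtration. The Kalman--Bucy theorem \cite[Chapter~10]{ls} states that, for every $C$,
\begin{equation}
\label{eqfilter}
d\hat X_t=A\hat X_t\,dt+P_tC^\top d\nu_t,\qquad \hat X_0=0.
\end{equation}
Here $P_t\succeq0$ is the covariance of the centered Gaussian vector $\tilde X_t$. It satisfies $P_0=0$ and, for all $t\ge0$,
\begin{equation}
\label{eqdre}
\dot P_t=AP_t+P_tA^\top-P_tC^\top CP_t+BB^\top .
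\end{equation}
In particular, $\mathbb E\|\tilde X_t\|^2=\Tr(P_t)$.

\subsection{Mutual information}

We use Girsanov's theorem in the following form \cite[Theorem~3.5.1 and Corollary~3.5.14]{ks}; see also \cite[Section~6.2]{ls}. Let $U$ be a continuous $\mathcal F_t$-adapted process in $\mathbb R^n$ such that $\sup_{t\le T}\mathbb E\exp(\delta\|U_t\|^2)<\infty$ for some $\delta>0$. (By Jensen's inequality, Novikov's condition then holds on intervals of length at most $2\delta$.) Put
\begin{equation}
\label{eqlambda}
\Lambda=\int_0^TU_t^\top dV_t+\frac12\int_0^T\|U_t\|^2dt .
\end{equation}
Then $d\mathcal P'=e^{-\Lambda}d\mathcal P$ defines a probability measure under which $(W_t,\,V_t+\int_0^tU_s\,ds)$ is a $2n$-dimensional standard Wiener process on $[0,T]$.

The next formula is \cite[Theorem~1]{tsu}. We prove it directly.

\begin{theorem}
\label{theoinfo}
For every $C$ and every $T>0$,
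\[
I(X_0^T;\hat X_0^T)=\frac12\int_0^T\Tr(CP_tC^\top)\,dt .
\]
\end{theorem}

\begin{proof}
Take $U_t=C\tilde X_t$. This vector is centered Gaussian with covariance bounded on $[0,T]$, so Girsanov's theorem applies. Under $\mathcal P'$, the processes $W$ and $\nu$ are independent, and each has the Wiener law, as it does under $\mathcal P$. By \eqref{eqsource} and \eqref{eqfilter},
\begin{align*}
X_t&=\int_0^te^{A(t-s)}B\,dW_s,\\
\hat X_t&=\int_0^te^{A(t-s)}P_sC^\top d\nu_s .
\end{align*}
After integration by parts, these are fixed functions of the paths of $W$ and of $\nu$, respectively. Hence the law of $(X_0^T,\hat X_0^T)$ under $\mathcal P'$ is $\mu_X\otimes\mu_{\hat X}$.

We claim that
\[
\Lambda=\int_0^TU_t^\top d\nu_t-\frac12\int_0^T\|U_t\|^2dt
\]
is almost surely a Borel function $\varphi(X_0^T,\hat X_0^T)$. Only the first integral is in question. For $\epsilon>0$ let $h_t=(P_t+\epsilon I)^{-1}\tilde X_t$. By \eqref{eqfilter},
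\[
\int_0^T(CP_th_t)^\top d\nu_t=\int_0^Th_t^\top(d\hat X_t-A\hat X_t\,dt).
\]
Since $h$ is continuous and adapted, the right side is a limit in probability of Riemann sums that involve only $X$ and $\hat X$. Moreover,
\[
\mathbb E\|\tilde X_t-P_th_t\|^2=\epsilon^2\Tr\big(P_t(P_t+\epsilon I)^{-2}\big)\le n\epsilon .
\]
As $d\nu_t=dV_t+U_t\,dt$, the It\^o isometry and the Cauchy--Schwarz inequality show that the left side tends to $\int_0^TU_t^\top d\nu_t$ in $L^1$ as $\epsilon\to0$. This proves the claim.

Since $d\mathcal P=e^{\Lambda}d\mathcal P'$, the joint law $\mu_{X\hat X}$ has density $e^\varphi$ with respect to $\mu_X\otimes\mu_{\hat X}$. The mutual information is therefore $\mathbb E\Lambda$. By \eqref{eqlambda} this equals $\frac12\int_0^T\mathbb E\|U_t\|^2dt$, and $\mathbb E\|U_t\|^2=\Tr(CP_tC^\top)$.
\end{proof}

\subsection{Sensor design problem}

The information rate and the distortion of a gain $C$ are
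\begin{align*}
r(C)&=\limsup_{T\to\infty}\frac1T\,I(X_0^T;\hat X_0^T),\\
d(C)&=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\|X_t-\hat X_t\|^2dt .
\end{align*}
Let $\mathcal C$ be the set of gains for which $(A,C)$ is detectable, meaning that $A+LC$ is Hurwitz for some $L$. Given $D>0$, the problem posed in \cite{tsu} is
\begin{equation}
\label{optmain}
R(D)=\inf\{\,r(C):\ C\in\mathcal C,\ d(C)\le D\,\}.
\end{equation}

\section{Main Result}
\label{secmain}

Gains and covariances will be matched through the equation
\begin{equation}
\label{eqare}
AP+PA^\top+BB^\top=PC^\top CP .
\end{equation}
In the two lemmas below, $C$ is an arbitrary gain.

\begin{lemma}
\label{lemcomp}
The covariance $P_t$ is nondecreasing in $t$. If $P\succeq0$ satisfies \eqref{eqare}, then $P_t\preceq P$ for all $t$.
\end{lemma}

\begin{proof}
Let $\Pi_t$ be a symmetric solution of \eqref{eqdre} with $\Pi_0\succeq0$. The difference $\Delta_t=\Pi_t-P_t$ satisfies
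\[
\dot\Delta_t=G_t\Delta_t+\Delta_tG_t^\top,\quad G_t=A-\tfrac12(\Pi_t+P_t)C^\top C .
\]
Hence $\Delta_t=\Phi_t\Pi_0\Phi_t^\top\succeq0$, where $\dot\Phi_t=G_t\Phi_t$ and $\Phi_0=I$. Take $\Pi_t=P_{t+s}$ with $s\ge0$ for the first statement, and $\Pi_t\equiv P$ for the second.
\end{proof}

Controllability enters only through the next lemma.

\begin{lemma}
\label{lemlyap}
If $P\succeq0$ satisfies \eqref{eqare}, then $P\succ0$, $C\in\mathcal C$, and
\begin{equation}
\label{eqtrace}
\tfrac12\Tr(CPC^\top)=\Tr(A)+\tfrac12\Tr(B^\top P^{-1}B).
\end{equation}
\end{lemma}

\begin{proof}
Let $F=A-PC^\top C$, so that \eqref{eqare} reads $FP+PF^\top=-BB^\top-PC^\top CP$. For $x\in\mathbb C^n\setminus\{0\}$ and $x_t=e^{tF^\top}x$, this gives
\[
x^*Px-x_1^*Px_1=\int_0^1\big(\|B^\top x_t\|^2+\|CPx_t\|^2\big)dt .
\]
If the integral vanished, we would have $\dot x_t=A^\top x_t$ and $B^\top x_t=0$ on $[0,1]$. Then $B^\top(A^\top)^kx=0$ for all $k\ge0$, which controllability forbids. Thus
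\[
x^*Px>x_1^*Px_1\ge0,
\]
and $P\succ0$. If $F^\top x=\lambda x$, then $x_1=e^\lambda x$, and the same inequality gives $|e^\lambda|<1$. So $F$ is Hurwitz and $C\in\mathcal C$. For \eqref{eqtrace}, multiply \eqref{eqare} by $P^{-1}$ and take traces.
\end{proof}

We can now prove \cite[Theorem~2]{tsu}.

\begin{theorem}
\label{theomain}
Let $(A,B)$ be controllable and $D>0$. Then
\begin{subequations}
\label{eqsdp}
\begin{align}
R(D)=\min_{P\succ0,\,Q}\;\;&\Tr(A)+\tfrac12\Tr(Q) \label{eqsdpa}\\
\text{s.t.}\;\;\;&AP+PA^\top+BB^\top\succeq0 \label{eqsdpb}\\
&\begin{bmatrix}Q&B^\top\\B&P\end{bmatrix}\succeq0 \label{eqsdpc}\\
&\Tr(P)\le D, \label{eqsdpd}
\end{align}
\end{subequations}
and the minimum is attained at some $P\succ0$, $Q\succeq0$. For each minimizer $(P,Q)$, equation \eqref{eqare} has a solution $C\in\mathbb R^{n\times n}$. Every such $C$ lies in $\mathcal C$ and is optimal for \eqref{optmain}.
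\end{theorem}

\begin{proof}
Write $J(Q)$ for the objective in \eqref{eqsdpa}. Let $\mathcal S$ be the closed set of symmetric pairs $(P,Q)$ satisfying \eqref{eqsdpb}--\eqref{eqsdpd}. We do not impose $P\succ0$, but \eqref{eqsdpc} forces $P\succeq0$ and $Q\succeq0$.

\emph{Step 1: If $d(C)\le D$, then $r(C)=J(Q)$ for some $(P,Q)\in\mathcal S$.}
By Lemma~\ref{lemcomp}, $P_t$ is nondecreasing, so $\sup_t\Tr(P_t)=d(C)\le D$. Hence $P_t$ converges to some $P\succeq0$ satisfying \eqref{eqsdpd}. By \eqref{eqdre}, $\dot P_t$ converges too, and its limit is zero because $P_t$ is bounded. Thus \eqref{eqare} holds, and with it \eqref{eqsdpb}. Lemma~\ref{lemlyap} gives $P\succ0$, and $Q=B^\top P^{-1}B$ satisfies \eqref{eqsdpc} by the Schur complement. Theorem~\ref{theoinfo} and \eqref{eqtrace} give $r(C)=\frac12\Tr(CPC^\top)=J(Q)$.

\emph{Step 2: If $(P,Q)\in\mathcal S$, then $P\succ0$ and \eqref{eqare} has a solution $C$. Every solution satisfies $C\in\mathcal C$, $d(C)\le D$ and $r(C)\le J(Q)$.}
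Let $N=(AP+PA^\top+BB^\top)^{1/2}$, and suppose $Px=0$. The quadratic form of the matrix in \eqref{eqsdpc} vanishes at $(0,x)$, so this vector is in its kernel and $B^\top x=0$. Then $\|Nx\|^2=x^\top N^2x=0$. Thus $\ker P\subseteq\ker N$, so $N=CP$ for some $C$, and this $C$ solves \eqref{eqare}.

Now let $C$ be any solution. Lemma~\ref{lemlyap} gives $P\succ0$ and $C\in\mathcal C$. Lemma~\ref{lemcomp} gives $P_t\preceq P$, so $d(C)\le\Tr(P)\le D$. By \eqref{eqsdpc} we have $B^\top P^{-1}B\preceq Q$, so Theorem~\ref{theoinfo} and \eqref{eqtrace} give
\[
r(C)\le\tfrac12\Tr(CPC^\top)\le J(Q).
\]

\emph{Step 3: $J$ has a minimum $J^\star$ on $\mathcal S$.}
For $C=cI$, equation \eqref{eqdre} shows that $p_t=\Tr(P_t)$ obeys
\[
\dot p_t\le2\|A\|\,p_t+\Tr(BB^\top)-c^2p_t^2/n .
\]
For large $c$ the right side is negative when $p_t=D$. Since $p_0=0$, it follows that $p_t<D$ for all $t$, and $\mathcal S$ is nonempty by Step~1. The sublevel sets of $J$ in $\mathcal S$ are closed, and they consist of positive semidefinite matrices of bounded trace. They are therefore compact, and the minimum exists.

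Step~1 now gives $R(D)\ge J^\star$. By Step~2, $\mathcal S$ is exactly the feasible set of \eqref{eqsdp}. Applied to a minimizer, Step~2 also shows that \eqref{eqare} is solvable, and that every solution $C$ is feasible for \eqref{optmain} with $r(C)\le J^\star$. Hence $R(D)=r(C)=J^\star$.
\end{proof}

\section{Comparison with Earlier Proofs}
\label{seccomp}

In \cite{tsu} and \cite{tzus}, Theorem~\ref{theoinfo} is reached through the chain
\begin{align*}
I(X_0^T;\hat X_0^T)&=I(X_0^T;Y_0^T)=I(CX_0^T;Y_0^T)\\
&=\frac12\int_0^T\mathbb E\|C\tilde X_t\|^2dt .
\end{align*}
The first equality is the sufficiency of the filter, which both papers state without proof. The second uses regular conditional distributions in \cite{tsu} and data processing in \cite{tzus}. The third is Duncan's formula, whose derivation in \cite{tsu} combines Girsanov's theorem with a separate likelihood-ratio theorem for $Y$. The proof above uses Girsanov's theorem once and none of the three equalities.

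In the matrix part, \cite{tsu} quotes that \eqref{eqare} has a positive definite solution for each detectable gain, that this solution is unique, and that $P_t$ converges to it. We neither quote nor reprove these theorems. In Step~1 the distortion constraint itself supplies the bound that makes $P_t$ converge. In Step~2 the inequality $P_t\preceq P$ suffices, because both costs increase with the covariance.

Finally, \cite{tsu} uses controllability in an eigenvector test for detectability, and again in a block-matrix argument that rules out a singular minimizer. Here a gain is constructed before $P$ is known to be invertible, so the single inequality in Lemma~\ref{lemlyap} settles both questions. Step~3 also verifies feasibility for every $D>0$, which \cite{tsu} leaves implicit.

\section{Conclusion}
\label{seccon}

The semidefinite representation of \cite{tsu}, together with attainment and the recovery of optimal gains, follows from one change of measure and two elementary matrix lemmas. The source may be unstable and its noise may be degenerate. Since Step~1 does not assume detectability, the proof also shows that every gain meeting the distortion constraint is detectable, so the restriction $C\in\mathcal C$ in \eqref{optmain} can be dropped. The conjecture in \cite{tsu} on general causal sensors is a separate question and is not addressed here.

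\end{document}
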